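# On the Limitations of the Disc Decomposition: Under Matchmaking, Transitive Games Can Look Cyclic

Claude

*Autonomous unpublished manuscript*

**Abstract.** The disc decomposition declares a game transitive or cyclic according to whether the fitted players surround the origin. On game servers, it has to be fitted to matches between players of similar skill. We determine what it then measures. As the matchmaking window $h$ shrinks, the best fit by $k$ discs converges, at rate $h^2$ and uniformly in the number of players, to a game given by an explicit differential equation. For one disc, the verdict is the sign of a Sturm–Liouville eigenvalue whose potential is the local failure of additivity. This gives an exact threshold beyond which standard transitive models are declared cyclic: for an Elo game in which 5% of the results are coin flips, it is a skill range of about 2470 Elo points. We also show that testing a $k$-disc game for transitivity under matchmaking takes $\Theta(h^{-(8k-2)})$ games.

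## 1 INTRODUCTION

A rating system is expected to compare players who have never met. The Elo score (Elo, 1978) does so by adding log-odds along a chain of opponents. Bertrand, Czarnecki and Gidel (2023) argued that additivity is too rigid, and replaced it with the disc decomposition. Each player becomes a point of the plane, and the game is called transitive when the origin lies outside the convex hull of these points.

They applied this test to human chess and StarCraft II data by fitting the observed matchups only. As they point out, strong and weak players rarely meet. The convex hull, however, is a global object. It depends on how the top of the ladder compares with the bottom, which is the part of the payoff matrix that matchmaking hides. This leads to our question:

> *when players only meet opponents of similar skill, what does the disc decomposition converge to, and when does it declare the game transitive?*

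Our contributions are:

- We identify the limit of the fit, for any number of discs and any smooth game satisfying a nondegeneracy condition (Theorems 1 and 2). The game need not have low rank.
- We give a spectral criterion for the verdict with one disc (Theorem 3). For every number of discs, we exhibit transitive games all of whose fitted components are cyclic (Theorem 4).
- We find, up to a constant factor, the number of games that any method needs to test transitivity under matchmaking (Theorem 5).

Section 2 describes the model, Section 3 states the results, and Section 4 applies them to classical rating models. The proofs are gathered in the appendix.

**Notation.** We write $\sigma$ for the sigmoid, $\operatorname{logit}$ for its inverse, $\operatorname{bce}$ for the binary cross entropy, and $e_j$ for the standard basis vectors. Unless specified, norms are Euclidean or spectral.

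**Related Work.** The closest result is due to Vadori and Savani (2024), who exhibit a fully observed transitive game with only cyclic components and describe such cases as rare. We show that under matchmaking this happens for an open set of games, which includes standard models, and we locate its boundary. Hamilton et al. (2024) study how Elo ratings depend on the schedule in intransitive games. Cebra and Strang (2022) use a Taylor expansion to show that competition among similar agents is nearly additive. We find that the small remainder decides the verdict.

On the statistical side, Chen (2023) analyzes the Bradley–Terry model when only nearby items are compared, and Lee and Chen (2026) estimate low-rank intransitive models. Descary and Panaretos (2019) complete a finite-rank covariance from a band of fixed width, and examine misspecification by simulation. To our knowledge, neither the sharp dependence on a shrinking band nor the limit of the misspecified fit was known.

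We borrow two ideas. Chaining overlapping blocks appears in Bishop and Yu (2014). The correspondence between curves and linear differential equations is classical (Ovsienko and Tabachnikov, 2005).

## 2 BACKGROUND

### 2.1 Ladder Games and Matchmaking

Let $P_{ij}=1-P_{ji}$ be the probability that player $i$ beats player $j$. Unless stated otherwise, $A=\operatorname{logit}P$. Fix a number of discs $k\ge1$, a skill range $L>0$ and a constant $K\ge1$.

**Definition 1** *(Ladder Game).* Each of $n$ players has a skill $t_i\in[0,L]$ and a consistency $\rho_i\in[1/K,K]$. A *kernel* is a smooth function on $[0,L]^2$ with $a(s,t)=-a(t,s)$. Its *ladder game* is
$$A_{ij}=\rho_i\rho_j\,a(t_i,t_j).$$
It is a *generalized Elo game* if all $\rho_i=1$ and $a(s,t)=g(s-t)$ with $g'(0)>0$.

The case $g(x)=x$ is the Elo game. Every strictly increasing $g$ gives a transitive game.

**Definition 2** *(Matchmaking).* A symmetric set $\mathcal D$ of pairs of distinct players is a *matchmaking of width $h$* if

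1. it contains every pair with $|t_i-t_j|\le h$ and no pair with $|t_i-t_j|>Kh$;
2. every subinterval of $[0,L]$ of length $h/(12k)$ contains between $nh/K$ and $Knh$ players.

For suitable $K$, evenly spaced skills satisfy the second condition once $h\ge24kL/n$. The number of opponents per player may thus be bounded or arbitrarily large.

From now on $\mathcal D$ is such a matchmaking, with $h\le h_0$. The positive constants $h_0,c,C$ may depend on $k,K,L$ and on a fixed kernel $a$. They never depend on $n$, $h$, the players or $\mathcal D$.

### 2.2 The Disc Decomposition and its Verdict

A *$k$-disc fit* is a global minimizer of
$$\sum_{(i,j)\in\mathcal D}\mathcal L(A_{ij},X_{ij})\qquad\text{over } X=-X^\top,\ \operatorname{rank}X\le2k. \tag{1}$$
We treat both losses used by Bertrand et al. (2023): $\mathcal L(y,x)=(y-x)^2$ and $\mathcal L(y,x)=\operatorname{bce}(\sigma(y),\sigma(x))$.

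The normal decomposition writes $X$ as a sum of at most $k$ discs $uv^\top-vu^\top$ with mutually orthogonal vectors. Following their criterion, a disc is *transitive* if the origin is outside the convex hull of the points $(u_i,v_i)$, and *cyclic* if the origin is interior to it. By separation, the first case means that $\operatorname{span}(u,v)$ contains a positive vector. The second means that every nonzero vector of this span has a negative entry.

**Example 1.** Suppose each player meets only those one or two places away on the ladder, with $A_{i+1,i}=1$ and $A_{i+2,i}=1.2$. The stronger player wins 73% and 77% of these games, and no cycle is observed. Each point is determined by the previous two, so there is a unique exact one-disc fit:
$$X_{ij}=\frac{\sin((i-j)\theta)}{\sin\theta},\qquad\cos\theta=0.6 .$$
This is the propagation rule of frieze patterns (Coxeter, 1971). With five players $X_{51}=-0.672$, so the best player is given a 34% chance against the worst.

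In this example the fit interpolates the data. We will see that the effect persists when the observations far outnumber the parameters.

## 3 MAIN RESULTS

The analysis has three parts:

- Section 3.1 shows that the fit solves a differential equation read off the diagonal of the kernel.
- Section 3.2 deduces the verdict from the oscillation of this equation.
- Section 3.3 counts the games needed for a correct verdict when the disc model is true.

### 3.1 Limit of the Disc Decomposition

We start with games that are sums of $k$ discs.

**Definition 3** *(Regular Disc Kernel).* A *regular $k$-disc kernel* is $b(s,t)=\gamma(s)J\gamma(t)^\top$, where $\gamma(t)\in\mathbb R^{2k}$ is a smooth row vector, $J$ is skew-symmetric, and
$$\|J\|,\ \|J^{-1}\|,\ \|\gamma(t)\|,\dots,\|\gamma^{(2k)}(t)\|\le K,\qquad|\det\Phi(t)|\ge1/K .$$
Here $\Phi$ is the Wronskian matrix, with rows $\gamma,\gamma',\dots,\gamma^{(2k-1)}$.

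Enlarging $K$ preserves all our assumptions, and we do so when needed.

**Theorem 1** *(Stability).* Let $b$ be a regular $k$-disc kernel. Let $A$ be any skew-symmetric matrix with $|A_{ij}-\rho_i\rho_jb(t_i,t_j)|\le\eta$ on $\mathcal D$, where $0<\eta\le c\,h^{4k-1}$. Then a $k$-disc fit exists. Every fit has rank $2k$ and can be written $X=YJ'Y^\top$, where $J'$ and the rows $y_i$ of $Y$ satisfy
$$\|J'-J\|+\max_i\|y_i-\rho_i\gamma(t_i)\|\le C\,\frac{\eta}{h^{4k-1}} .$$

The bound holds for every player. This matters because one outlier can move the origin inside the convex hull. The next result shows that no method can extrapolate from a precision of lower order than $h^{4k-1}$.

**Proposition 1** *(Twin Games).* For $K$ large enough, there are regular $k$-disc kernels $b_+$ and $b_-$ with $\partial_sb_\pm(t,t)\ge 1/K$ such that
$$b_+(s,t)>0\ \text{ for all } s>t,\qquad b_-(L,0)<0,\qquad|b_+(s,t)-b_-(s,t)|\le C|s-t|^{4k-1}.$$

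We now turn to a general kernel $a$. Set
$$a_{d,e}(t)=(\partial_s^d\partial_t^ea)(t,t),\qquad\Omega(t)=\big(a_{d,e}(t)\big)_{0\le d,e<2k}.$$

**Definition 4** *(Osculating Game).* The kernel $a$ is *$k$-nondegenerate* if $\Omega(t)$ is invertible for all $t\in[0,L]$. In that case let $(\beta_0,\dots,\beta_{2k-1})=(a_{2k,0},\dots,a_{2k,2k-1})\,\Omega^{-1}$, and consider the equation
$$f^{(2k)}=\sum_{d<2k}\beta_d\,f^{(d)}. \tag{2}$$
Let $\gamma$ be the row vector of solutions with $\Phi(0)=I$. The *osculating kernel* is $\hat a(s,t)=\gamma(s)\,\Omega(0)\,\gamma(t)^\top$.

**Proposition 2** *(Order of Contact).* For $K$ large enough, $\hat a$ is a regular $k$-disc kernel, and
$$|a(s,t)-\hat a(s,t)|\le C|s-t|^{4k+1}.$$

The order of contact exceeds the exponent in Theorem 1 by two. This gives our main theorem, in which $\eta$ accounts for errors in the observed payoffs and may be zero.

**Theorem 2** *(The Fit Converges to the Osculating Game).* Let $a$ be $k$-nondegenerate, and suppose $|A_{ij}-\rho_i\rho_ja(t_i,t_j)|\le\eta\le c\,h^{4k-1}$ on $\mathcal D$. Then a $k$-disc fit exists, and every fit satisfies
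$$\max_{i,j}\big|X_{ij}-\rho_i\rho_j\,\hat a(t_i,t_j)\big|\le C\Big(h^2+\frac{\eta}{h^{4k-1}}\Big).$$

The limit is the same for both losses and for all admissible populations and schedules. It depends on the kernel only through finitely many derivatives on the diagonal.

### 3.2 A Spectral Criterion for the Verdict

For $k=1$, two functions matter:
$$w(t)=a_{1,0}(t),\qquad\kappa(t)=a_{2,1}(t).$$
We assume $w>0$, so that a slightly stronger player is the favorite. This implies that $a$ is $1$-nondegenerate. The function $\kappa$ measures the local failure of additivity: as $x,y,z\to t$,
$$a(x,y)+a(y,z)-a(x,z)=\big(\tfrac12\kappa(t)+o(1)\big)(x-y)(y-z)(x-z).$$
Define the lowest Dirichlet eigenvalue
$$\mu(a)=\min_{f\in H^1_0(0,L),\ f\ne0}\ \frac{\int_0^L\big(f'^2/w-\kappa f^2/w^2\big)}{\int_0^Lwf^2}.$$

**Theorem 3** *(Verdict of One Disc).* In the setting of Theorem 2, with $k=1$, $w>0$, and $c,h_0$ small enough, every fit is

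1. transitive if $\mu(a)>0$;
2. cyclic if $\mu(a)<0$.

For a generalized Elo game, $\mu(a)$ has the sign of $\pi^2/L^2+g'''(0)/g'(0)$.

The test therefore accepts any amount of local superadditivity ($\kappa\le0$), but only a limited amount of subadditivity. In particular, if $\omega^2=-g'''(0)/g'(0)$ is positive, the fitted payoffs converge to
$$g'(0)\,\frac{\sin(\omega(t_i-t_j))}{\omega}.$$
The limit predicts the wrong winner for every skill gap between $\pi/\omega$ and $2\pi/\omega$.

The verdict also depends on the scale on which payoffs are recorded.

**Proposition 3** *(Change of Scale).* If $\chi$ is smooth and odd with $\chi'(0)=1$, then $\mu(\chi\circ a)=\mu(a)+\chi'''(0)$.

So either verdict can be obtained for any kernel with $w>0$, by an increasing rescaling of the payoffs. Consider for instance least squares in probability space (Balduzzi et al., 2019), with all $\rho_i=1$. It amounts to fitting $4P-2=2\tanh(A/2)$, for which $\chi'''(0)=-1/2$. The threshold is thus $\mu=0$ in logit space and $\mu=1/2$ in probability space.

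No fixed number of discs removes the false cycles.

**Theorem 4** *(All Components Can Be Cyclic).* Consider a generalized Elo game with $g'(x)=g'(0)\,\mathbb E\cos(\xi x)$, where $\xi$ has a symmetric density and finite moments of all orders. Let $\pm\omega_1,\dots,\pm\omega_k$, with $\omega_l>0$, be the nodes of the $2k$-point Gauss quadrature for the law of $\xi$. If
$$L>\sum_{l=1}^k\frac{\pi}{\omega_l}$$
and $h_0$ is small enough, then all $k$ components of every $k$-disc fit are cyclic.

This covers $g(x)=\tanh(x/2)$, for which $\xi$ has density proportional to $\xi/\sinh(\pi\xi)$. That is an exact Elo game, recorded in probability space.

### 3.3 The Cost of a Correct Verdict

The false cycles above come from misspecification. Suppose now that $\operatorname{logit}P$ really is a ladder game with a regular $k$-disc kernel $b$, and that $\partial_sb(t,t)\ge1/K$. The skills are known, while $b$ and the $\rho_i$ are not. Game outcomes are independent. Given a margin $\Delta>0$, we test
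$$H_0:\ b(s,t)>0\text{ for all }s>t\qquad\text{against}\qquad H_1:\ b(s,t)\le-\Delta\text{ for some }s>t .$$
Under $H_0$ the game is transitive. Under $H_1$ it has a cycle, since close matchups favor the stronger player and some distant matchup does not. In this subsection, constants may depend on $\Delta$.

**Theorem 5** *(Sample Complexity).*

1. Suppose every pair with $|t_i-t_j|\le h$ plays the same number $m\ge4k$ of games, for a total of $N\ge C\,h^{-(8k-2)}$. Then an explicit test has error probability at most $1/3$ under both hypotheses. If the tester chooses the pairs in $\mathcal D$, then $C\,h^{-(8k-2)}$ games suffice for every $n$.
2. Let $K$ be large enough and $\Delta$ small enough, depending on $k$ and $L$. Any test that plays at most $N$ games in $\mathcal D$, possibly adaptively, and has error probability at most $1/3$ under both hypotheses, needs $N\ge c\,h^{-(8k-2)}$.

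With one disc, halving the window multiplies the cost by $2^6$. With two discs the factor is $2^{14}$. Without matchmaking, a number of games independent of $h$ would suffice.

## 4 EXAMPLES

We apply Theorem 3 to models $P_{ij}=F(t_i-t_j)$. Here $g=\operatorname{logit}F$ in logit space and $g=2F-1$ in probability space.

**Table 1: Critical skill range $\pi/\omega$.** For small $h$, the verdict is transitive below this range and cyclic above it. One unit of skill is $400/\ln10\approx173.7$ Elo points.

| Model | $F(x)$ | Space | $\omega^2=-g'''(0)/g'(0)$ | Critical range |
|---|---|---|---|---|
| Elo | $\sigma(x)$ | logit | $0$ | $\infty$ |
| Thurstone | normal c.d.f. | logit | $1-4/\pi$ | $\infty$ |
| Elo | $\sigma(x)$ | probability | $1/2$ | 770 points |
| Elo with luck | $\frac\alpha2+(1-\alpha)\sigma(x)$ | logit | $\alpha(2-\alpha)/2$ | 2470 points for $\alpha=0.05$; 1770 for $\alpha=0.1$ |

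**Comments on Table 1.** All four games are transitive and have one parameter per player. In the last model, used by Jerdee and Newman (2024), a fraction $\alpha$ of the games is decided by a coin flip. The entries follow from $\operatorname{logit}F=2\operatorname{artanh}(2F-1)$. For example, with $\lambda=1-\alpha$,
$$g(x)=2\operatorname{artanh}\big(\lambda\tanh\tfrac x2\big)=\lambda\Big(x-\frac{1-\lambda^2}{12}x^3\Big)+O(x^5).$$
Any amount of luck $0<\alpha<1$ therefore makes a long enough ladder look cyclic.

## 5 CONCLUSION

Under narrow matchmaking, the disc decomposition integrates the local failure of additivity along the ladder. Its verdict reports whether the resulting differential equation oscillates, which can happen in a game without a single cycle. When the disc model is exact, a correct verdict is possible, at a cost of order $h^{-(8k-2)}$ games.

**Limitations.** The results hold for small $h$, with constants that we have not optimized. They concern global minimizers of (1), rather than the output of a greedy algorithm. They leave out the critical case $\mu=0$, and schedules with occasional long-range games, which may change the verdict. We have not reanalyzed the chess and StarCraft II data, and do not claim that the conclusions drawn from them are wrong.

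## A PROOFS OF THEOREMS AND PROPOSITIONS

Throughout the appendix, $r=2k$.

### A.1 Local Coordinates

Let $b$ be a regular $k$-disc kernel. Let $Z$ be the $n\times r$ matrix with rows $z_i=\rho_i\gamma(t_i)$, so that the ladder game of $b$ is $B=ZJZ^\top$.

Partition $[0,L]$ into $Q=\lceil2L/h\rceil$ consecutive *cells* of equal length. This length lies in $[h/3,h/2]$. Let $W_p$ be the set of players in cell $p$. Any two distinct players in the same or adjacent cells form a pair of $\mathcal D$.

Cut each cell into $2r$ equal pieces. The players in the odd-numbered pieces form its $r$ *blocks*. By Definition 2, every block and every cell has between $cnh$ and $Cnh$ players, and $nh\ge1/K$.

Let $M_p$ be the $r\times n$ matrix that averages a vector over each block of cell $p$, and put $T_p=M_pZ$. A player is *near* a cell if their skill is within $Kh$ of it.

**Lemma 1.** The matrix $T_p$ is invertible and $\|T_p^{-1}\|\le Ch^{1-r}$. If player $i$ is near cell $p$, then $\|z_iT_p^{-1}\|\le C$. In particular $\|T_{p\pm1}T_p^{-1}\|\le C$.

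*Proof.* Let $\tau$ be the left end of the cell. Put $x_i=(t_i-\tau)/h$, $v(x)=(1,x,\dots,x^{r-1})$ and $D=\operatorname{diag}(h^d/d!)_{0\le d<r}$. Since $\|(D\Phi(\tau))^{-1}\|\le Ch^{1-r}$, Taylor's formula gives, for $i$ near the cell,
$$z_i=\rho_iv(x_i)D\Phi(\tau)+O(h^r)=\big(\rho_iv(x_i)+O(h)\big)D\Phi(\tau).$$
Hence $T_p=(V+O(h))D\Phi(\tau)$, where the rows of $V$ are the block averages of $\rho_iv(x_i)$.

By multilinearity, $\det V$ is an average of Vandermonde determinants, each multiplied by a product of $r$ consistencies. Their nodes are increasing, with gaps at least $1/(6r)$. So $\det V\ge c$, and $(V+O(h))^{-1}$ is bounded. The first two claims follow. The last is obtained by averaging the second over blocks. ∎

Put $N_p=T_p^{-1}M_p$, so that $N_pZ=I$.

### A.2 Proof of Theorem 1

Write $\delta=\eta h^{1-2r}\le c$ and $\varepsilon=\eta/\sqrt h$. Note that $h^{2-2r}\varepsilon=\delta\sqrt h$ is small.

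**The loss.** Let $\varphi(x)=x^2$ for least squares and $\varphi(x)=\sqrt{1+x^2}-1$ for cross entropy. In both cases:

- $\varphi$ is even and convex, and $\varphi(x)\le x^2$;
- $|x|\le2\sqrt{\varphi(x)}$ whenever $\varphi(x)\le1$;
- $\varphi(\lambda x)\le\lambda^2\varphi(x)$ for $\lambda\ge1$, and hence $\varphi(x+y)\le2\varphi(x)+2\varphi(y)$.

Moreover, for $|y|\le1$,
$$c\,\varphi(x-y)\le\mathcal L(y,x)-\mathcal L(y,y)\le C\,\varphi(x-y). \tag{3}$$
Indeed, the cross entropy is convex in $x$ and minimal at $x=y$. Its first two derivatives are bounded, and its second derivative is bounded below on $[-2,2]$.

On $\mathcal D$ we have $|A_{ij}|\le Ch+\eta\le1$, so (3) applies. Let $\mathcal F(X)$ be the objective (1) minus $\sum_{\mathcal D}\mathcal L(A_{ij},A_{ij})$. We prove the conclusion for every feasible $X$ with
$$\mathcal F(X)\le\inf\mathcal F+n\eta^2. \tag{4}$$
The nonempty closed set defined by (4) is then bounded, so a minimizer exists. Put $E=X-B$.

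**Step 1: block averages.** Since $|\mathcal D|\le Cn^2h$, we have $\mathcal F(B)\le Cn^2h\eta^2$. Together with (3), (4) and $nh\ge1/K$, this gives $\sum_{\mathcal D}\varphi(E_{ij})\le Cn^2h\eta^2$. With $W_{Q+1}=\emptyset$, define
$$\varepsilon_p^2=(nh)^{-2}\sum_{i,j\in W_p\cup W_{p+1}}\varphi(E_{ij}).$$
Then $\sum_p\varepsilon_p^2\le C\varepsilon^2$, and Cauchy–Schwarz gives $\sum_p\varepsilon_p\le C\eta/h$. By Jensen's inequality,
$$\|M_qEM_p^\top\|\le C\varepsilon_p\le C\varepsilon\qquad\text{for }q\in\{p,p+1\}. \tag{5}$$
Let $G_{qp}=N_qXN_p^\top=J+N_qEN_p^\top$. For these $q$, Lemma 1 gives $\|G_{qp}-J\|\le Ch^{2-2r}\varepsilon_p\le C\delta\sqrt h$. Thus $G_{pp}$ has a bounded inverse. It follows that $X$ has rank exactly $r$, and that
$$X=XN_p^\top G_{pp}^{-1}N_pX\qquad\text{for every }p. \tag{6}$$

**Step 2: chaining the cells.** Set $J'=G_{11}$ and $Y=XN_1^\top G_{11}^{-1}$. By (6) and skew-symmetry, $X=YJ'Y^\top$.

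The matrices $H_p=N_pY$ satisfy $H_1=I$ and $G_{qp}=H_qJ'H_p^\top$. Therefore $H_{p+1}=G_{p+1,p}G_{pp}^{-1}H_p$. The factor in front of $H_p$ is $I+O(h^{2-2r}\varepsilon_p)$, so
$$\|H_p-I\|\le\exp\Big(Ch^{2-2r}\sum_q\varepsilon_q\Big)-1\le C\delta .$$
For $i\in W_p$, the identity $e_i^\top XN_p^\top=y_iJ'H_p^\top$ yields
$$y_i=\big(z_iJ+e_i^\top EN_p^\top\big)G_{pp}^{-1}H_p .$$
Since $h^{1-r}\varepsilon\le\delta$, it remains to show that
$$\|M_pEe_i\|\le C\varepsilon\qquad\text{for every }i\in W_p. \tag{7}$$

**Step 3: moving to an adjacent cell.** Let $|p-q|=1$, and let player $j$ be near cell $q$. We claim that
$$\|M_pEe_j\|\le C\big(\|M_qEe_j\|+\varepsilon\big). \tag{8}$$
Put $\Lambda=M_p-T_pT_q^{-1}M_q$. Then $\Lambda Z=0$, so $\Lambda X=\Lambda E$. By (5) and Lemma 1, $\|\Lambda EM_q^\top\|\le C\varepsilon$. The vector $\zeta=(z_jT_q^{-1})^\top$ is bounded, and
$$N_qXe_j=Jz_j^\top+N_qEe_j=G_{qq}z_j^\top+T_q^{-1}\big(M_qEe_j-M_qEM_q^\top\zeta\big).$$
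Applying (6) at cell $q$ gives
$$\Lambda Ee_j=(\Lambda EM_q^\top)\Big[\zeta+T_q^{-\top}G_{qq}^{-1}T_q^{-1}\big(M_qEe_j-M_qEM_q^\top\zeta\big)\Big].$$
Its norm is at most $C\varepsilon+C\varepsilon h^{2-2r}(\|M_qEe_j\|+\varepsilon)$. Since $\varepsilon h^{2-2r}\le1$ and $M_p=\Lambda+T_pT_q^{-1}M_q$, this proves (8).

**Step 4: no outliers.** Fix $i\in W_p$. An opponent $j$ of $i$ lies in a cell $q$ with $|p-q|\le3K+1$, and is near every cell between $p$ and $q$. Iterating (8) a bounded number of times shows that (8) also holds for these $p,q,j$.

By Jensen's inequality, $\sum_{j\in W_q}\varphi(\|M_qEe_j\|)\le Cnh\,\varepsilon_q^2$. Therefore
$$\sum_{j:(i,j)\in\mathcal D}\varphi(\|M_pEe_j\|)\le Cnh\,\varepsilon^2. \tag{9}$$

Let $R$ be the identity matrix with row $i$ replaced by $z_iN_p$. The matrix $X'=RXR^\top$ is feasible, and differs from $X$ only in row and column $i$. For $j\ne i$,
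$$X'_{ij}=B_{ij}+z_iT_p^{-1}M_pEe_j .$$
By Lemma 1, (3) and (9), the terms of $\mathcal F(X')$ that involve $i$ sum to at most $Cnh\varepsilon^2$. By (4) and $n\eta^2=nh\varepsilon^2$, the same holds for $\mathcal F(X)$. Hence
$$\sum_{j:(i,j)\in\mathcal D}\varphi(E_{ij})\le Cnh\,\varepsilon^2 .$$
Jensen's inequality on each block of cell $p$ now gives (7). ∎

### A.3 Proof of Proposition 1

Let $b_\pm(s,t)=g_\pm\big(\frac{3\pi}{2L}(s-t)\big)$, where
$$g_\pm(x)=\int_0^x\big[(1+\cos y)^{2k-1}\pm(1-\cos y)^{2k-1}\big]\,dy .$$
We have $(1\pm\cos y)^{2k-1}=\sum_{j=0}^{2k-1}(\pm1)^j\alpha_j\cos jy$, with all $\alpha_j>0$. So $g_+$ is a positive combination of the $k$ functions $x,\sin2x,\dots,\sin(2k-2)x$. Likewise $g_-$ is a positive combination of $\sin x,\sin3x,\dots,\sin(2k-1)x$.

The kernel $s-t$ is a disc with coordinates $(t,1)$, and $\sin\omega(s-t)$ is a disc with coordinates $(\sin\omega t,\cos\omega t)$. For each of $b_\pm$, the $2k$ coordinates form a fundamental system of a linear equation with constant coefficients. Their Wronskian never vanishes, so both kernels are regular.

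Next, $g_\pm'(0)>0$, $g_+'>0$ everywhere, and $g_+-g_-=O(|x|^{4k-1})$. Finally $g_-'>0$ on $[0,\pi/2)$ and $g_-(x+\pi)=-g_-(x)$, so $g_-(3\pi/2)<0$. ∎

### A.4 Proofs of Proposition 2 and Theorem 2

Let $\Gamma$ be the companion matrix of (2), so that $\Phi'=\Gamma\Phi$. Then $\Phi$ is invertible on $[0,L]$, and $\hat a$ is regular by compactness.

By the definition of $\beta$, we have $(\Gamma\Omega)_{d,e}=a_{d+1,e}$ for $d,e<r$. Since $a_{d,e}=-a_{e,d}$, we also have $(\Omega\Gamma^\top)_{d,e}=a_{d,e+1}$. The chain rule gives
$$a_{d,e}'=a_{d+1,e}+a_{d,e+1}, \tag{10}$$
so $\Omega'=\Gamma\Omega+\Omega\Gamma^\top$. By uniqueness of solutions, $\Omega=\Phi\,\Omega(0)\Phi^\top$, and then $\Gamma\Omega=\Phi'\Omega(0)\Phi^\top$.

These two identities say that the kernel $u=a-\hat a$ has $u_{d,e}\equiv0$ whenever $d\le r$ and $e<r$. By skew-symmetry, $u_{r,r}\equiv0$ as well.

We show by induction on $\ell\le2r$ that $u_{d,e}\equiv0$ whenever $d+e=\ell$. The case $\ell=0$ is clear. If the claim holds for $\ell-1$, then (10) applied to $u$ shows that the $u_{d,e}$ with $d+e=\ell$ are equal up to sign. One of them, $u_{\lceil\ell/2\rceil,\lfloor\ell/2\rfloor}$, vanishes, so they all do.

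Taylor's formula in $s$ now gives $u(s,t)=O(|s-t|^{2r+1})$, which is Proposition 2. Theorem 2 follows from Theorem 1 with $b=\hat a$ and with $\eta$ replaced by $\eta+Ch^{4k+1}$. ∎

### A.5 Proofs of Theorem 3, Proposition 3 and Theorem 4

**Lemma 2.** In Theorem 1, let $\mathcal V$ be the span of the coordinates of $\gamma$. For $c$ and $h_0$ small enough, depending on $b$:

1. if $k=1$ and some $f\in\mathcal V$ is positive on $[0,L]$, every fit is transitive;
2. if every nonzero $f\in\mathcal V$ takes a negative value, every component of every fit is cyclic.

*Proof.* The column space of $X$ is $\{Y\theta:\theta\in\mathbb R^r\}$. For a unit vector $\theta$, Theorem 1 gives $(Y\theta)_i=\rho_i\gamma(t_i)\theta+O(\delta)$. This proves the first claim.

In the second case, compactness gives $c_1>0$ such that $\min_t\gamma(t)\theta\le-c_1$ for all unit $\theta$. Every $t$ is within $h$ of some $t_i$, so every nonzero $Y\theta$ has a negative entry. The vectors of each component lie in this column space. ∎

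*Proof of Theorem 3.* We have $a_{0,0}=a_{1,1}=0$ and $a_{1,0}=-a_{0,1}=w$, and (10) gives $a_{2,0}=w'$. Hence $\beta_1=w'/w$ and $\beta_0=-\kappa/w$. Equation (2) becomes
$$(f'/w)'+\kappa f/w^2=0. \tag{11}$$

Suppose $\mu>0$. If a nonzero solution had two zeros in $[0,L]$, its restriction between them, extended by zero, would have Rayleigh quotient $0$. This is impossible. So the solution with $f(0)=0$, $f'(0)=1$ is positive on $(0,L]$, and the solution with $f(L)=0$, $f'(L)=-1$ is positive on $[0,L)$. Their sum is positive on $[0,L]$, and the first part of Lemma 2 applies.

Suppose $\mu<0$. By Sturm–Liouville theory (Hartman, 1964, Ch. XI), there is a function $\psi$, positive on $(0,L)$ and zero at both ends, with $-(\psi'/w)'-\kappa\psi/w^2=\mu w\psi$. If $f\ge0$ solves (11), two integrations by parts give
$$\mu\int_0^Lw\psi f=\frac{f(0)\psi'(0)}{w(0)}-\frac{f(L)\psi'(L)}{w(L)}\ge0 .$$
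This forces $f=0$, and the second part of Lemma 2 applies.

For a generalized Elo game, $w=g'(0)$ and $\kappa=-g'''(0)$ are constant, so $\mu=(\pi^2/L^2-\kappa/w)/w^2$. ∎

*Proof of Proposition 3.* On the diagonal, $a=0$, $\partial_sa=w$ and $\partial_ta=-w$. Also $\chi''(0)=0$. So composing with $\chi$ leaves $w$ unchanged and replaces $\kappa$ by $\kappa-\chi'''(0)w^3$. This adds $\chi'''(0)$ to every Rayleigh quotient. ∎

*Proof of Theorem 4.* By Gauss quadrature (Szegő, 1939, §3.4), there is a unique law with exactly $2k$ atoms whose moments agree with those of $\xi$ up to order $4k-1$. By uniqueness it is symmetric. As the number of atoms is even, they are $\pm\omega_l\neq0$, with masses $\alpha_l/2>0$. Put
$$\hat g(x)=g'(0)\sum_{l=1}^k\alpha_l\frac{\sin\omega_lx}{\omega_l}.$$
The matching moments give $g-\hat g=O(|x|^{4k+1})$. As in A.3, $\hat g(s-t)$ is a regular $k$-disc kernel. Theorem 1 applies with $\eta=Ch^{4k+1}$, and $\mathcal V$ is spanned by the functions $\cos\omega_lt$ and $\sin\omega_lt$.

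We finish with a known bound on gaps between zeros (see Kozma and Oravecz, 2002). The map $f\mapsto f+f(\cdot+\pi/\omega_l)$ annihilates the frequency $\omega_l$. Composing these maps shows that every $f\in\mathcal V$ satisfies
$$\sum_{S\subseteq\{1,\dots,k\}}f\Big(t+\sum_{l\in S}\frac\pi{\omega_l}\Big)=0 .$$
If $f\ge0$ on $[0,L]$, then $f$ vanishes on $[0,L-\sum_l\pi/\omega_l]$, and hence everywhere by analyticity. Lemma 2 concludes the proof. ∎

### A.6 Proof of Theorem 5

**Lower bound.** Take the kernels $b_\pm$ of Proposition 1, with $\rho_i=1$ and $\Delta\le-b_-(L,0)$. The Kullback–Leibler divergence between Bernoulli laws with log-odds $x$ and $y$ is at most $(x-y)^2/8$. So each game in $\mathcal D$ contributes at most $Ch^{8k-2}$.

By the chain rule, the divergence between the two transcripts is at most $CNh^{8k-2}$, even for adaptive designs. A test with error at most $1/3$ needs total variation distance at least $1/3$. Pinsker's inequality gives $N\ge ch^{-(8k-2)}$.

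**Upper bound.** Here $A=ZJZ^\top$. Put $\nu=h^2+h^{2-4r}/N$. By hypothesis, $\nu$ can be made smaller than any given constant.

*Estimating the log-odds.* Consider a pair $i<j$ in the same or adjacent cells, and let $y=2P_{ij}-1=O(h)$. From $2r$ outcomes $\xi_1,\dots,\xi_{2r}\in\{\pm1\}$ of mean $y$, form
$$2\sum_{d<2r,\ d\text{ odd}}\frac{\xi_1\cdots\xi_d}{d}.$$
This variable is bounded. Since $A_{ij}=2\operatorname{artanh}y$, its mean is $A_{ij}+O(h^{2r+1})$. Let $\hat A_{ij}$ be its average over $\lfloor m/(2r)\rfloor$ disjoint groups of games, and extend $\hat A$ by skew-symmetry. Distinct pairs give independent estimates, each of variance at most $C/m$.

For $q\in\{p,p+1\}$, put
$$U_{qp}=M_q\hat AM_p^\top,\qquad R_{qp}=T_q^{-1}U_{qp}T_p^{-\top}-J .$$
Since $N\le Cmn^2h$, each entry of $U_{qp}$ has variance at most $C/(mn^2h^2)\le C/(Nh)$. Lemma 1 gives
$$\|\mathbb ER_{qp}\|\le Ch^3\le Ch\nu,\qquad\mathbb E\|R_{qp}\|^2\le Ch\nu. \tag{12}$$

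*Chaining.* Let $\mathcal E_p$ be the event $\|R_{pp}\|\le1/(2K)$. By Markov's inequality and a union bound, all these events hold with probability at least $1-C\nu$. Define $S_p=(J+R_{p+1,p})(J+R_{pp})^{-1}$ on $\mathcal E_p$, and $S_p=I$ otherwise. With $D_p=R_{p+1,p}-R_{pp}$, in both cases
$$\|S_p-I\|\le C\|D_p\|,\qquad\|S_p-I-D_pJ^{-1}\|\le C\|D_p\|\,\|R_{pp}\| .$$
By (12), $\|\mathbb ES_p-I\|\le Ch\nu$ and $\|\mathbb ES_p^\top S_p\|\le1+Ch\nu$.

The matrix $S_p$ uses only games within $W_p$ and between $W_p$ and $W_{p+1}$, so the $S_p$ are independent. For $p<q$, the product $\Pi=S_{q-1}\cdots S_p$ has at most $C/h$ factors. Hence $\|\mathbb E\Pi-I\|\le C\nu$ and $\mathbb E\|\Pi\|_F^2\le r+C\nu$. Expanding the square gives
$$\mathbb E\|\Pi-I\|_F^2\le C\nu. \tag{13}$$

*The test.* For $p<q$, compute from the data
$$V_{qp}=\big(U_{q,q-1}U_{q-1,q-1}^{-1}\big)\cdots\big(U_{p+1,p}U_{pp}^{-1}\big)\,U_{pp},$$
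and set $V_{qp}=0$ if an inverse does not exist. When all the events $\mathcal E_1,\dots,\mathcal E_Q$ hold, the product telescopes to
$$V_{qp}=T_q\,\Pi\,(J+R_{pp})\,T_p^\top .$$
We have $\|T_p\|,\|T_q\|\le C$ and $T_qJT_p^\top=M_qAM_p^\top$. So (12) and (13) give
$$\mathbb P\Big(\|V_{qp}-M_qAM_p^\top\|\ge\frac{\Delta}{4K^2}\Big)\le C\nu. \tag{14}$$

Select a bounded number of cells so that every skill is within $c_1\Delta$ of a selected cell, where $c_1$ is a small constant. Reject $H_0$ if $(V_{qp})_{11}<-\Delta/(4K^2)$ for some selected $p<q$.

The entry $(M_qAM_p^\top)_{11}$ is an average of payoffs of players of cell $q$ against players of cell $p$. Under $H_0$ it is positive for all $p<q$. Under $H_1$, since $b$ is $C$-Lipschitz and vanishes on the diagonal, some selected $p<q$ have $b\le-\Delta/2$ on the product of the two cells. For these, the average is at most $-\Delta/(2K^2)$. By (14) and a union bound, the test errs with probability at most $C\nu\le1/3$.

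Finally, if the tester chooses the pairs, keep one player in each block and let only these players meet, within the same or adjacent cells. Lemma 1 is unchanged. Now $N\le Cm/h$, so each entry of $U_{qp}$ again has variance at most $C/m\le C/(Nh)$. The same proof applies with $m=\lceil Ch^{3-8k}\rceil$, which uses $O(h^{-(8k-2)})$ games for every $n$. ∎
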